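# SHARP LIMITS FOR DISCREPANCY PRINCIPLES IN TIKHONOV REGULARIZATION

Claude

*Autonomous unpublished manuscript*

### Abstract

We determine how efficient a discrepancy principle can be, in mean-square signal error, for periodic deconvolution by Tikhonov regularization of fixed order. The spectrum of the kernel decays algebraically, the solution has finite penalty, and $\nu\ge1$ is the sum of the orders of kernel and penalty. For the averaged rules studied by Davies and Anderssen, and exact power decay, the asymptotic worst-case inefficiency of Turchin's rule is $2\nu$, that of Morozov's rule is less than 2, and the minimum over all thresholds is $1+4\nu(4\nu+1)^{-1-1/(4\nu)}$. With independent normal errors the same constants hold for the data-driven rules if the variance is suitably estimated. If the true variance is used instead, every threshold loses a power of the sample size in the worst case, and none improves on the order achieved without looking at the data. For the averaged rules we also find the sharp orders of dependence on the irregularity of the kernel.

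## 1. Introduction

A discrepancy principle reduces the regularization parameter until the residual falls below a threshold. Several thresholds have been proposed, and it is natural to ask how much can be gained by choosing the threshold well.

We answer this question for the deconvolution problem which Davies and Anderssen [5] used to compare methods of parameter choice. Like them, we measure performance by the signal error.

### 1.1 Discrepancy principles

Suppose there are $N$ observations with error variance $\sigma^2$. For a regularization parameter $\lambda$, let $A(\lambda)$ be the influence matrix, $D(\lambda)$ the mean-square residual and $S(\lambda)$ the mean-square signal error. A *discrepancy rule* selects

$$\hat\lambda=\sup\{\lambda>0:\ D(\lambda)\le\sigma^2T_N(\lambda)\},\tag{1.1}$$

where $\sup\emptyset=0$. The *threshold* $T_N$ may be any non-random Borel function with values in $[-\infty,\infty]$, and may depend on the kernel. Morozov's rule [11] has $T_N=1$. Turchin's Bayesian rule [12], also known as the method of equivalent degrees of freedom, has $T_N=1-N^{-1}\operatorname{Trace}A(\lambda)$.

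The *averaged rule* $\tilde\lambda$ is obtained by replacing $D$ in (1.1) by its expectation. It is *weakly $S$-optimal* if the inefficiency $ES(\tilde\lambda)/\min_\lambda ES(\lambda)$ stays bounded as $N\to\infty$.

### 1.2 Optimizing the threshold

Extending work of Wahba [13], Davies and Anderssen show that both averaged rules are weakly $S$-optimal for strongly regular data, and that Turchin's oversmooths less. For weakly regular data their conclusion is conditional on certain rates being attained. Their constants are bounded by powers of a number $\rho\ge1$ which measures the irregularity of the kernel. Hall and Titterington [6] also compare the two rules, and Lukas [9] treats Morozov's averaged rule for general operators.

Averaging conceals a fluctuation of order $N^{-1/2}$ in $D$, and the resulting instability of Morozov's rule was analysed by Lukas [10]. The closest work to ours is that of Blanchard, Hoffmann and Reiß [3, 4]. They prove oracle inequalities for residual-based stopping, with a remainder of this order, by comparison with the parameter that balances bias and variance. For truncated singular value decomposition they show that the fluctuation limits every residual-based stopping rule. Jahn [7] controls it by varying the discretization.

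Our concern is with exact worst-case constants and with lower bounds for all thresholds. In §3 we find the worst-case inefficiency of the classical averaged rules under weak regularity alone. For $\rho=1$ this reverses their ranking, and we identify the best threshold. In §4 we find the sharp powers of $\rho$. In §5 we show that no threshold makes the rule (1.1) itself uniformly weakly optimal, and in §6 that estimating $\sigma^2$ restores the constants of §3. Complete proofs are in an appendix.

## 2. The model problem

Let $g=k*f$, where all functions are real and have period 1. With $N=2M$, we observe

$$y_j=g(j/N)+\varepsilon_j,\qquad j=0,\dots,N-1.$$

The errors have mean zero and variance $\sigma^2$, and are uncorrelated. Tikhonov regularization with penalty $\lambda\|f^{(p)}\|^2$ estimates the signal by multiplying the discrete Fourier coefficient $\hat y_{N,q}=N^{-1}\sum_jy_je^{-2\pi iqj/N}$ by

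$$Z_q=Z(\lambda d_q),\qquad Z(y)=\frac1{1+y},\qquad d_q=\frac{|2\pi q|^{2p}}{|\hat k_q|^2},\qquad d_0=0 .$$

The $Z_q$, $-M<q\le M$, are the eigenvalues of $A(\lambda)$. Sums run over this range unless stated otherwise. The values $\lambda=0,\infty$ are defined by continuity. We use the three hypotheses of [5].

AXIOM A. *For some $m\ge0$, the numbers $|q|^m|\hat k_q|$, $q\ne0$, lie between two positive constants whose ratio is $\rho$.*

We assume $\nu=m+p\ge1$. The case $m=0$ is allowed, so periodic spline smoothing is included. After rescaling $\lambda$,

$$d_q=a_q|q|^{2\nu},\qquad 1\le a_q=a_{-q}\le\rho^2 .\tag{2.1}$$

Let $\mathcal K_\rho$ be the class of kernels satisfying (2.1).

AXIOM B (*strong regularity*). $\sum_{q\in\mathbb Z}|q|^{4\nu}|\hat g_q|^2<\infty$.

AXIOM C (*weak regularity*). $\|g\|_\nu^2=\sum_{q\in\mathbb Z}|q|^{2\nu}|\hat g_q|^2<\infty$.

Axioms A and C are in force throughout. Worst cases are taken over an arbitrary fixed ball containing no constant function,

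$$\mathcal B=\{g:\|g-g_*\|_\nu\le r\},\qquad0<r<\|g_*\|_\nu .$$

Write $\sqrt N\hat y_{N,q}/\sigma=Y_q=\mu_q+\xi_q$, where $\mu_q=EY_q$, and put

$$b(\lambda)=\sum(1-Z_q)^2|\mu_q|^2,\qquad u(\lambda)=\sum Z_q,\qquad v(\lambda)=\sum Z_q^2 .$$

We call $b$ the *bias*. Since $NS/\sigma^2=\sum|Z_qY_q-\mu_q|^2$ and $ND/\sigma^2=\sum(1-Z_q)^2|Y_q|^2$, we have

$$R(\lambda):=\frac{N}{\sigma^2}ES(\lambda)=b+v,\qquad\frac N{\sigma^2}ED(\lambda)=b+\sum(1-Z_q)^2 .\tag{2.2}$$

Let $\lambda_0$ and $\tilde\lambda_0$ minimize $S$ and $R$, and let $R_0=R(\tilde\lambda_0)$. Finally set

$$\theta=\frac1{2\nu},\qquad L=\lambda^{-\theta},\qquad L_-=N^{1/(4\nu+1)},\qquad L_+=N^{1/(2\nu+1)} .$$

We call $L$ the *bandwidth* of $\lambda$. The letters $c,C$ denote positive constants independent of $N$, $\lambda$ and $g\in\mathcal B$.

**LEMMA 2.1** *For $g\in\mathcal B$ and large $N$:*

(i) *$b$ increases with $\lambda$, $b/\lambda^2$ and $v$ decrease, and $u\asymp v\asymp\min(N,1+L)$;*

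(ii) *$\sum|q|^{2\nu}|\mu_q|^2\le CN$, and $cN\min(1,\lambda^2)\le b(\lambda)\le CN\lambda$;*

(iii) *$cL_-\le R_0\le CL_+$, and the bandwidth of $\tilde\lambda_0$ is at most $CR_0$.*

## 3. Optimality and the threshold

Write any threshold as

$$NT_N(\lambda)=\sum(1-Z_q)^2+\tau(\lambda).$$

By (2.2), the averaged rule accepts $\lambda$ when $b(\lambda)\le\tau(\lambda)$. Consider first the family

$$\tau(\lambda)=\sum\varphi(\lambda d_q),\qquad\varphi=\beta_1Z(1-Z)+\beta_2Z^2,\tag{3.1}$$

where $\beta_1,\beta_2\ge0$ are not both zero. Morozov's rule has $(\beta_1,\beta_2)=(2,1)$ and Turchin's has $(1,0)$. We mark them by subscripts $D$ and $T$.

The *worst-case inefficiency* of an averaged rule is

$$I=\limsup_{N\to\infty}\ \sup_{g\in\mathcal B}\ R(\tilde\lambda)/R_0 .$$

For the family (3.1) we follow [5] and let $\tilde\lambda$ solve $b=\tau$. If there are several positive solutions we take the worst. This makes no difference when $\rho=1$ or $\beta_1\le2\beta_2$, since all solutions are then asymptotically equal.

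**THEOREM 3.1** *For every rule (3.1) and every kernel satisfying Axiom A,*

$$I=\limsup_{\lambda\to0}\ \frac{\tau(\lambda)+v(\lambda)}{\min\Big\{\tau(\lambda),\ \min\limits_{0<t\le1}\big[t^2\tau(\lambda)+v(t\lambda)\big]\Big\}}<\infty,\tag{3.2}$$

*where $\tau$ and $v$ are summed over all integers. Moreover, $\limsup_NR(\tilde\lambda)/R_0=I$ for all $g$ in a dense $G_\delta$ subset of the space defined by Axiom C.*

Weak $S$-optimality therefore needs no hypothesis about rates. The worst case does not depend on $\mathcal B$, and it is reached by fixed functions. For $\tau=v$, (3.2) gives $I\le2$, the known bound for the parameter that balances bias and variance (see [3, 4]).

For $\kappa\ge1/(4\nu)$ define the increasing function

$$h(\kappa)=\frac{1+\kappa}{\min_{0<t\le1}(\kappa t^2+t^{-\theta})}=\frac{4\nu(1+\kappa)}{4\nu+1}\,(4\nu\kappa)^{-1/(4\nu+1)} ,$$

and let $h(\kappa)=1$ for smaller $\kappa$.

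**THEOREM 3.2** *Let $\rho=1$ and $\kappa=\beta_2+\beta_1/(2\nu-1)$. Then $I=\max\{1+1/\kappa,\ h(\kappa)\}$. In particular,*

$$I_T=2\nu,\qquad I_D=\max\Big\{\frac{4\nu}{2\nu+1},\ h\Big(\frac{2\nu+1}{2\nu-1}\Big)\Big\}<2 .$$

The term $h(\kappa)$ is the cost of oversmoothing. It is the only cost under Axiom B, where it favours Turchin's rule. The term $1+1/\kappa$ arises when the residual contains a component of high frequency which is not worth fitting. The rule then lowers $\lambda$ and increases the variance without reducing the bias.

The two costs are equal at

$$\kappa_*=\frac{(4\nu+1)^{1+1/(4\nu)}}{4\nu}.$$

Nothing is gained by leaving the family (3.1).

**THEOREM 3.3** *Let $\rho=1$. For every sequence of thresholds $T_N$, the averaged rule satisfies*

$$\liminf_{N\to\infty}\ \sup_{g\in\mathcal B}\frac{R(\tilde\lambda)}{R_0}\ \ge\ I_*:=1+\frac{4\nu}{(4\nu+1)^{1+1/(4\nu)}} .$$

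*Equality holds for $NT_N=\operatorname{Trace}(\mathrm{Id}-A)^2+\kappa_*\operatorname{Trace}A^2$.*

| $\nu$ | Turchin, $I_T$ | Morozov, $I_D$ | Best threshold, $I_*$ |
|---|---|---|---|
| 1 | 2 | 1.947 | 1.535 |
| 2 | 4 | 1.778 | 1.675 |
| 3 | 6 | 1.783 | 1.745 |
| $\to\infty$ | $\infty$ | 2 | 2 |

Morozov's averaged equation can also select the order. At its solution $R=2\operatorname{Trace}A$, so among finitely many orders the one with the least trace has the least expected error. Suppose that $\rho=1$ and that a non-constant $g$ satisfies Axiom C for the largest order. By Theorem 3.2, this choice is asymptotically within a factor 2 of the best pair $(p,\lambda)$ among those orders.

## 4. Optimality and the kernel

We now let $\rho$ vary. In this section the constants implied by $\asymp$, and the constant $c$, depend on $\nu$ alone.

**THEOREM 4.1** *For $\rho\ge1$,*

$$\sup_{k\in\mathcal K_\rho}I_D\asymp\rho^{4/(12\nu-3)},\qquad\sup_{k\in\mathcal K_\rho}I_T\asymp\rho ,\tag{4.1}$$

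*where $I_T$ refers to the worst solution of Turchin's equation. Furthermore, let $T_N(\lambda)=F_N(\operatorname{Trace}A(\lambda))$, with arbitrary functions $F_N$ common to all kernels in $\mathcal K_\rho$. Then the averaged form of (1.1) satisfies*

$$\sup_{k\in\mathcal K_\rho}I\ge c\rho^{4/(12\nu-3)} .\tag{4.2}$$

Thus no correction based on the degrees of freedom alone improves on the order of Morozov's rule. The choice $\tau=v$, which also uses $\operatorname{Trace}A^2$, has $I\le2$ for every $\rho$.

Under Axiom B, the upper bounds in [5] for $\tilde\lambda_D/\tilde\lambda_0$ and $\tilde\lambda_T/\tilde\lambda_0$ have orders $\rho^{(16\nu+2)/(4\nu+1)}$ and $\rho^2$. The lower bounds there tend to zero as $\rho$ grows. The true behaviour is as follows.

**THEOREM 4.2** *Let $g$ be non-constant and satisfy Axiom B. For every kernel in $\mathcal K_\rho$, both ratios have lower limit at least 1. Moreover,*

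$$\sup_{k\in\mathcal K_\rho}\limsup_{N\to\infty}\frac{\tilde\lambda_D}{\tilde\lambda_0}\asymp\rho^{2/3},\qquad
\sup_{k\in\mathcal K_\rho}\limsup_{N\to\infty}\frac{\tilde\lambda_T}{\tilde\lambda_0}\asymp\rho^{(8\nu+4)/(36\nu-9)} .$$

## 5. Practical rules when $\sigma^2$ is known

From now on the errors are independent and normal. We return to the random rule (1.1). A fixed choice of $\lambda$ is a special case, obtained from a threshold with values $\pm\infty$.

**THEOREM 5.1** *Let*

$$\gamma=\frac{8\nu^2}{(4\nu+1)(8\nu^2+8\nu+1)} .$$

*There is $c>0$ such that, for every sequence of thresholds,*

$$\liminf_{N\to\infty}\ \sup_{g\in\mathcal B}P\big\{S(\hat\lambda)\ge cN^\gamma S(\lambda_0)\big\}\ge\tfrac12 .$$

*Conversely, the non-random $\lambda$ with bandwidth $H=N^{(4\nu+1)/(8\nu^2+8\nu+1)}$ satisfies $S(\lambda)\le CN^\gamma S(\lambda_0)$ with probability tending to one, uniformly on $\mathcal B$.*

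In worst-case order, then, no threshold does better than ignoring the data. The obstruction is the fluctuation studied in [4, 10]. It does not affect criteria that are minimized over $\lambda$, such as cross-validation [8].

For the classical rules we can give the limit law.

**THEOREM 5.2** *Let $\rho=1$, let $g$ be non-constant, and let $\kappa$ be as in Theorem 3.2. For the thresholds (3.1),*

$$\sqrt{N/2}\ S(\hat\lambda)/\sigma^2\ \longrightarrow\ \max(-G,\ G/\kappa)$$

*in distribution, where $G$ is standard normal.*

The mean of the limit is $(1+1/\kappa)/\sqrt{2\pi}$. It is $\nu+\frac12$ times as large for Turchin's rule as for Morozov's, even when $g$ is strongly regular.

Davies and Anderssen also suggest minimizing Turchin's expected discrepancy $\tilde D=D+\sigma^2N^{-1}\operatorname{Trace}A$ over $\alpha=(p,\lambda)$. (This is the normalization that yields their Theorem 4.3.) The theory of minimal penalties [1, 2] suggests that this will fail, and here there is a direct proof.

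**THEOREM 5.3** *Let $\hat\alpha$ minimize $\tilde D$ over a set containing all $\lambda>0$ for at least one fixed order $p$ for which Axiom C holds. For $g\in\mathcal B$, we have $S(\hat\alpha)\ge c\sigma^2$ with probability tending to one.*

## 6. Practical rules when $\sigma^2$ is estimated

The fluctuation in $D$ comes almost entirely from high frequencies. It cancels if the variance is estimated from those frequencies. Let

$$\hat\sigma^2=\frac N{N-2J-1}\sum_{|q|>J}|\hat y_{N,q}|^2,\qquad J=\lceil N^{4/(8\nu+3)}\rceil .$$

This is the residual variance after fitting a trigonometric polynomial of degree $J$. Its effect resembles the reduction of dimension in [4, 7]. All that we need of $J$ is

$$J/L_+\to\infty,\qquad J/L_-^2\to0 .\tag{6.1}$$

**THEOREM 6.1** *Define $\hat\lambda$ by (1.1) with $\hat\sigma^2$ in place of $\sigma^2$, and let $\eta>0$.*

(i) *For a rule (3.1), with $I$ given by (3.2),*
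$$\sup_{g\in\mathcal B}P\{S(\hat\lambda)>(I+\eta)S(\lambda_0)\}\to0 .$$

(ii) *If also $\rho=1$ or $\beta_1\le2\beta_2$, then for each $g$ in a dense $G_\delta$ set, $S(\hat\lambda)/S(\lambda_0)\to I$ in probability along a subsequence.*

(iii) *If $\rho=1$, then for every sequence of thresholds,*
$$\sup_{g\in\mathcal B}P\{S(\hat\lambda)>(I_*-\eta)S(\lambda_0)\}\to1 .$$

The table in §3 therefore describes rules that can be computed without knowing $\sigma^2$. Asymptotically, a discrepancy rule should use the estimate even when the true variance is available.

## Appendix: Proofs

**PROOF OF LEMMA 2.1.** The monotonicity statements hold term by term. The orders of $u$ and $v$ follow from (2.1).

We have $\mu_q=\sigma^{-1}\sqrt N\sum_l\hat g_{q+lN}$. Since $|q|^{2\nu}\sum_l|q+lN|^{-2\nu}\le C$ for $0<|q|\le M$, the Cauchy–Schwarz inequality gives

$$|q|^{2\nu}|\mu_q|^2\le CN\sum_l|q+lN|^{2\nu}|\hat g_{q+lN}|^2 .\tag{A1}$$

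With $(1-Z_q)^2\le\lambda d_q$, this proves the upper bounds in (ii).

Choose a finite set of non-zero frequencies on which the seminorm of $g_*$ exceeds $r$. On this set the seminorm of every $g\in\mathcal B$ is bounded below, and the aliasing errors are $O(N^{-\nu})$. These frequencies alone give the lower bound in (ii). Part (iii) follows from (i) and (ii). ∎

### A.1 Test functions and the results of §3

Fix a trigonometric polynomial $g_0$ in the interior of $\mathcal B$. Let $q_0$ be its degree and $b_0\le CN\lambda^2$ its bias. Put $n=N^{1/(3\nu+1)}$. Then $b_0=o(n)$ for $L\ge n/\log n$.

Add to $g_0$ a multiple of $\cos2\pi Qx$, where $q_0<Q<M$, with *energy* $e=|\mu_Q|^2+|\mu_{-Q}|^2$. The added term contributes $e(1-Z_Q)^2$ to the bias, and has squared seminorm $\sigma^2eQ^{2\nu}/N$.

Suppose $\lambda_1$ has bandwidth $L_1\to\infty$ with $L_1=O(n)$, and let $0<w=O(n)$. Choose $e$ so that the added bias at $\lambda_1$ equals $w$. We use two frequencies.

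* The *flat* test function has $Q=\lceil L_1\log L_1\rceil$. Its added bias at $t\lambda_1$ is $(1+o(1))w$, uniformly for $t$ bounded away from zero.
* The *steep* test function has $Q=\lceil L_1/\log L_1\rceil$. Its added bias at $t\lambda_1$ is $(1+o(1))t^2w$, uniformly for bounded $t$.

In both cases the added term has squared seminorm $O(n^{2\nu+1}(\log n)^{2\nu}/N)=o(1)$. The test functions therefore lie in $\mathcal B$ for large $N$. Their degrees are $o(L_+)$.

**PROOF OF THEOREM 3.1.** For use in §6 we prove slightly more. Let $J/L_+\to\infty$, let $b_J$ be the part of $b$ with $|q|\le J$, and put $R_J=b_J+v$. We prove the theorem for solutions of $b_J=\tau$. The stated case is $J=M$. The bounds and monotonicity properties of $b$ in Lemma 2.1 also hold for $b_J$.

*Location of the solutions.* From (2.1) we have $\tau\le C(1+L)$, with $\tau\ge cL$ for $1\le L\le N$ and $\tau\ge c\lambda N^{2\nu+1}$ for $L\ge N$. Lemma 2.1(ii) shows that positive solutions exist and that all of them satisfy

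$$cL_-\le L\le CL_+ .\tag{A2}$$

For $1\le L\le CL_+$, extending $\tau$ and $v$ to all integers changes them by a factor $1+o(1)$. The expression (3.2) is finite because $\tau\asymp v$ and $v(t\lambda)\ge v(\lambda)$ for $t\le1$.

*Upper bound.* Suppose only that $\lambda$ satisfies (A2) and

$$b_J(\lambda)=(1+o(1))\tau(\lambda).\tag{A3}$$

Write $\tilde\lambda_0=t\lambda$. If $t\ge1$ then $R_J(t\lambda)\ge b_J(\lambda)$. If $t\le1$ then $R_J(t\lambda)\ge t^2b_J(\lambda)+v(t\lambda)$. Hence $R_J(\lambda)/R_J(\tilde\lambda_0)$ is at most $1+o(1)$ times the quotient in (3.2).

Both bandwidths are $o(J)$. At both points, therefore, $R-R_J=(1+o(1))\sum_{|q|>J}|\mu_q|^2$. Since the quotient is at least 1, the same bound holds for $R(\lambda)/R_0$.

*Lower bound.* Let $\lambda\to0$ along a sequence attaining the upper limit in (3.2), and choose even $N$ with $n\sim L$. Take test functions with $\lambda_1=\lambda$ and $w=\tau(\lambda)-b_0(\lambda)\sim\tau(\lambda)$. Then $\lambda$ solves the equation, and $R(\lambda)=\tau(\lambda)+v(\lambda)$.

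For the flat function, $R_0\le(1+o(1))\tau(\lambda)+Ct^{-\theta}L$ for every fixed $t$. Thus $R_0\le(1+o(1))\tau(\lambda)$. For the steep function,

$$R_0\le(1+o(1))\min_{0<t\le1}[t^2\tau(\lambda)+v(t\lambda)].$$

Here the minimizing $t$ is bounded away from zero, because the infinite sum $v(t\lambda)$ is at least $ct^{-\theta}L$. This proves (3.2).

*Fixed functions.* For a test function the equation reads $e=(\tau-b_0)/(1-Z_Q)^2$. The right side is analytic in $\lambda$. It is not constant, being negative for large $\lambda$. After moving $\lambda$ and $e$ arbitrarily little, we may assume its derivative is non-zero at the solution. Then $b_J-\tau$ changes sign there. For this $N$, every nearby $g$ has a nearby solution with nearly the same inefficiency.

Every ball contains test functions. So, for each integer $i\ge1$, the set of $g$ whose inefficiency exceeds $I-1/i$ for some $N\ge i$ contains a dense open set. Baire's theorem and the upper bound complete the proof. ∎

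We record one further fact. If $\rho=1$ or $\beta_1\le2\beta_2$, then for each $t>1$ there is $\delta>0$ such that $\tau(t'\lambda)\le(1-\delta)\tau(\lambda)$ whenever $t'\ge t$, both parameters satisfy (A2), and $N$ is large. In the first case $\tau$ is asymptotically proportional to $L$. In the second, $\varphi$ is strictly decreasing and at least $cL$ of the numbers $\lambda d_q$ lie in $[1,2\rho^2]$. Since $b_J$ increases, in either case

$$\text{any two parameters satisfying (A2) and (A3) have ratio tending to 1.}\tag{A4}$$

**PROOF OF THEOREM 3.2.** With $Z=Z(x^{2\nu})$, integration by parts gives $\int_0^\infty Z(1-Z)\,dx=\theta\int_0^\infty Z\,dx$. Riemann sums then give $v/u\to1-\theta$, $\tau/v\to\kappa$ and $v(t\lambda)/v(\lambda)\to t^{-\theta}$. Substitution in (3.2) proves the formula. For Turchin's rule, $1+1/\kappa=2\nu$ and $h(\kappa)\le1+\kappa\le2$.

For Morozov's rule put $z=4\nu+1\ge5$ and $\kappa=(2\nu+1)/(2\nu-1)\in(1,3]$. Then

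$$h(\kappa)=2(1+\kappa/z)\,[(z-1)\kappa]^{-1/z}.$$

We must show that $(1+\kappa/z)^z/\kappa<z-1$. The logarithm of the left side is convex in $\log\kappa$, so it suffices to check $\kappa=1$ and $\kappa=3$. The first case follows from $(1+1/z)^z<3$. The second holds at $z=5$, since $1.6^5<12$. It persists for $z>5$ because

$$\frac d{dz}\,z\log(1+3/z)\le\frac9{2z^2}<\frac1{z-1}.\qquad∎$$

**PROOF OF THEOREM 3.3.** We have $h(\kappa_*)=1+1/\kappa_*=I_*$, so the stated threshold has $I=I_*$ by Theorem 3.2.

Suppose that, for some thresholds and along a subsequence, the inefficiency is at most $I'<I_*$ throughout $\mathcal B$. Apply the rule to the flat test function with bandwidth $n$ and $w=n$. Evaluating $R$ at $L=n/\log n$ gives $R_0\le(1+o(1))n$. By continuity of $R$, there is an accepted point $\lambda_1$ with $R(\lambda_1)\le(I'+o(1))n$.

By Lemma 2.1 its bandwidth satisfies $L_1=O(n)$ and $L_1\to\infty$. The added bias there is $(1+o(1))n$. Hence

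$$\tau(\lambda_1)\ge b_0(\lambda_1)+(1-o(1))n .\tag{A5}$$

Pass to a subsequence on which $v(\lambda_1)/n\to\ell$. Then $1+\ell\le I'$, so $\ell<1/\kappa_*<1$.

Choose $0<\delta<\frac12$ with $1-\delta>\kappa_*\ell$. Now apply the rule to the steep test function at $\lambda_1$ with $w=(1-\delta)n$. By (A5), $\lambda_1$ is accepted, so $\tilde\lambda\ge\lambda_1$. For $1\le t\le2$,

$$R(t\lambda_1)/n\ge(1-\delta)t^2+\ell t^{-\theta}-o(1)\ge1-\delta+\ell-o(1).$$

For $t\ge2$ the bias alone is at least $(4(1-\delta)-o(1))n$, which is larger. Thus $R(\tilde\lambda)\ge(1-\delta+\ell-o(1))n$.

If $\ell>0$, then $L_1\asymp n$ and $R_0/n\le\min_t[(1-\delta)t^2+\ell t^{-\theta}]+o(1)$. This gives $I'\ge h((1-\delta)/\ell)\ge h(\kappa_*)=I_*$, a contradiction.

If $\ell=0$, then $L_1=o(n)$. Evaluating $R$ at arbitrarily small fixed multiples of the bandwidth $n$ gives $R_0=o(n)$, again a contradiction. ∎

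### A.2 Profiles and the results of §4

A *profile* is a measurable function $y$ on $(0,\infty)$ with $x^{2\nu}\le y(x)\le\rho^2x^{2\nu}$. Write $\langle F\rangle=\int_0^\infty F(y(x))\,dx$ and $F_t(y)=F(ty)$. Let $F$ be a polynomial in $Z$ without constant term.

A kernel and a bandwidth $L$ define the profile $y(x)=a_{\lceil Lx\rceil}x^{2\nu}$. By uniform continuity and the bound $|F(y)|\le C/(1+y)$,

$$\frac1{2L}\sum F(t\lambda d_q)=\langle F_t\rangle+o(1)\qquad(L\to\infty,\ L/N\to0),\tag{A6}$$

uniformly for $t$ in compact subsets of $(0,\infty)$. The same holds for infinite sums.

Conversely, take a piecewise continuous profile and any sequence $L_i\to\infty$. Pass to a subsequence for which the ranges $L_i/i\le q\le iL_i$ are disjoint. Set $a_q=y(q/L_i)/(q/L_i)^{2\nu}$ on the $i$th range, and $a_q=1$ elsewhere. This single kernel satisfies (A6), with the given profile, along the subsequence.

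It therefore suffices to solve the extremal problems for profiles. Constants in the estimates for profiles depend only on $\nu$. In lower bounds we may assume $\rho$ large, because the quantities concerned are at least 1. We shall use

$$\langle y^{-j}\mathbf 1_{y\ge s}\rangle\le\int_0^\infty\max(s,x^{2\nu})^{-j}dx\le Cs^{\theta-j},\qquad j=1,2 .\tag{A7}$$

Two kinds of profile occur.

* The *jump at $s$* has $y=x^{2\nu}$ for $x^{2\nu}\le s$, and $y=\rho^2x^{2\nu}$ otherwise.
* The *cluster at $s$* takes for $y(x)$ the point of $[x^{2\nu},\rho^2x^{2\nu}]$ nearest to $s$. It equals $s$ on a set of measure at least $cs^\theta$, and equals $\rho^2x^{2\nu}$ wherever $y<s$.

**PROOF OF THEOREM 4.1.** Put $U=\langle Z\rangle$, $V_t=\langle Z_t^2\rangle$ and $\Gamma=\rho^{4/(12\nu-3)}$, so that $\rho^{2\theta}=\Gamma^{3(2-\theta)/2}$. We claim that

$$\sup_y\ \sup_{0<t\le1}\ \frac U{t^2U+V_t}\asymp\Gamma .\tag{A8}$$

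Let $W$ be the quotient, and suppose $W\ge8$. Then $t^2\le1/W$ and $V_t\le U/W$. Since $Z(y)\le2(1+t^2y)Z(ty)^2$, (A7) gives

$$U\le2(1+t^2s)V_t+Cs^{\theta-1}\qquad(s>0).$$

With $s=W/(8t^2)$ the first term is at most $U/2$, so $U\le C(t^2/W)^{1-\theta}$. On the other hand, $U\ge WV_t\ge cWt^{-\theta}\rho^{-2\theta}$. Hence

$$W^{2-\theta}\le C\rho^{2\theta}t^{2-\theta}\le C\rho^{2\theta}W^{-(2-\theta)/2},$$

that is, $W\le C\Gamma$.

For the reverse inequality take the cluster at $s=\Gamma^2$, and $t=\Gamma^{-1/2}$. Then

$$U\ge c\Gamma^{2\theta-2},\qquad V_t\le Ct^{-\theta}\rho^{-2\theta}+Ct^{-2}s^{\theta-2}\le C\Gamma^{2\theta-3}.\tag{A9}$$

This proves (A8).

For both rules, $(\tau+v)/(t^2\tau+v(t\lambda))$ lies between one and two times $u/(t^2u+v(t\lambda))$. For Morozov's rule, $(\tau+v)/\tau\le2$. So (3.2) and (A8) give the first part of (4.1).

Since $\Gamma\le\rho$, the second part follows if $\sup_yU/\langle Z(1-Z)\rangle\asymp\rho$. Let $\omega\le\rho^{-\theta}$ be the measure of $\{y<1/\rho\}$. Off this set $Z^2\le\rho Z(1-Z)$, so

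$$V_1\le\omega+\rho\langle Z(1-Z)\rangle .$$

On a subset of $(0,2\omega)$ of measure at least $\omega$ we have $1/\rho\le y\le C\rho$, and hence $Z(1-Z)\ge c/\rho$. Thus $\omega\le C\rho\langle Z(1-Z)\rangle$, and the upper bound follows. The jump at $1/\rho$ has $U\ge\frac12\rho^{-\theta}$ and $\langle Z(1-Z)\rangle\le C\rho^{-1-\theta}$, which gives the lower bound.

We turn to (4.2). By (2.2), the rule accepts $\lambda$ exactly when $R(\lambda)\le G_N(u(\lambda))$, where $G_N(u)=NF_N(u)-N+2u$. Apply it to the kernel $a_q\equiv1$ and the steep test function with bandwidth $n$ and $w=n$. We may assume $I<\infty$ for this kernel. There is then an accepted point with $R=O(n)$, which forces $L\asymp n$. Since $v/u\to1-\theta\ge\frac12$, we obtain numbers $u_N\asymp n$ with

$$G_N(u_N)\ge u_N/3 .$$

Next construct a kernel having the profile of (A9) along a subsequence of the bandwidths $u_N/(2U)$. As $\langle Z_t\rangle$ is strictly decreasing in $t$, we can change these bandwidths by a factor $1+o(1)$ to obtain parameters $\lambda_1$ with $u(\lambda_1)=u_N$. By (A9), $v(\lambda_1)\le Cu_N/\Gamma\le u_N/12$ for large $\rho$.

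The steep test function at $\lambda_1$ with $w=u_N/6$ has $R(\lambda_1)\le u_N/3$. So $\lambda_1$ is accepted, and $R(\tilde\lambda)\ge b(\lambda_1)\ge u_N/6$. But (A9) gives $R_0\le R(\Gamma^{-1/2}\lambda_1)\le Cu_N/\Gamma$. ∎

**PROOF OF THEOREM 4.2.** Let $\zeta=\sigma^{-2}\sum_{q\in\mathbb Z}d_q^2|\hat g_q|^2>0$. By (A1) with $2\nu$ in place of $\nu$, the tails of $N^{-1}\sum d_q^2|\mu_q|^2$ are uniformly small. Hence $b\sim\zeta N\lambda^2$ and $b'\sim2\zeta N\lambda$ as $N\to\infty$ and $\lambda\to0$.

Put $\psi=Z^2(1-Z)$. The equations $R'=0$ and $b=\tau$ become

$$\zeta N\tilde\lambda_0^2\sim\sum\psi(\tilde\lambda_0d_q),\qquad\zeta N\tilde\lambda^2\sim\sum\varphi(\tilde\lambda d_q).$$

Both bandwidths have order $L_-$. The functions $\psi(ty)/t$ and $\varphi(ty)/t$ decrease in $t$. So a relative error $o(1)$ in either equation moves its solution by a relative amount $o(1)$.

By (A6), $\tilde\lambda/\tilde\lambda_0=t+o(1)$, where $t$ is the unique root of

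$$\langle\varphi_t\rangle=t^2\langle\psi\rangle\tag{A10}$$

for the profile at $\tilde\lambda_0$. Every piecewise continuous profile occurs in this way: construct its kernel, and then choose $N$ to fit the first equation at the chosen bandwidths. Since $\varphi\ge\psi$ for both rules, $t\ge1$.

*Upper bounds.* We have $\frac18\min(y,y^{-2})\le\psi\le\min(y,y^{-2})$. Integrating over $\frac12\rho^{-4/3}\le x^{2\nu}\le\rho^{-4/3}$ gives, for every profile,

$$\langle\psi\rangle\ge c\rho^{-4(1+\theta)/3}.\tag{A11}$$

We may assume $t\ge16$. For Morozov's rule, $\varphi_t\le2\min(1,1/(ty))$. This is at most $\frac12t^2\psi$ when $32t^{-2}\le y\le t^3/32$. By (A10) and (A7),

$$t^2\langle\psi\rangle\le Ct^{-2\theta}+Ct^{3\theta-4}\le Ct^{-2\theta}.$$

With (A11), this gives $t\le C\rho^{2/3}$.

For Turchin's rule, $\varphi_t\le\min(ty,1/(ty))\le\frac12t^2\psi$ for all $y\le t^3/16$. Thus $t^2\langle\psi\rangle\le Ct^{3\theta-4}$. With (A11), this gives $t^3\le Cs$, where

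$$s=\rho^{4(1+\theta)/(6-3\theta)}=\rho^{(8\nu+4)/(12\nu-3)}.$$

*Lower bounds.* The jump at $\rho^{-4/3}$ attains the order in (A11). For Morozov's rule it has $\langle\varphi_t\rangle\ge\frac12\rho^{-4\theta/3}$ whenever $t\le\rho^{4/3}$. So (A10) gives $t\ge c\rho^{2/3}$.

For Turchin's rule take $y=x^{2\nu}$ when $x^{2\nu}\le\rho^{-4/3}$, and the cluster at $s$ otherwise. This profile agrees with the preceding jump wherever $y<s$. Hence

$$\langle\psi\rangle\le C\rho^{-4(1+\theta)/3}+Cs^{\theta-2}\le Cs^{\theta-2}.$$

The cluster gives $\langle\varphi_t\rangle\ge cs^{\theta-1}/t$ for $t\ge1$. So (A10) yields $t^3\ge cs$. ∎

### A.3 Fluctuations and the results of §§5–6

The next estimate is of the kind used by Li [8].

**LEMMA A.1** *Let $P_1,P_2$ be fixed real polynomials with $P_1(1)=P_2(0)=0$, and put*

$$X(\lambda)=2\operatorname{Re}\sum P_1(Z_q)\mu_q\bar\xi_q+\sum P_2(Z_q)(|\xi_q|^2-1).$$

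*Then $\sup_\lambda X^2/(b+v)=O_P(\log N)$, uniformly over signals with $\sum_{q\ne0}|\mu_q|^2\le CN$.*

**PROOF.** Normality gives $EX^2\le CR$. Since $\lambda\,dZ_q/d\lambda=-Z_q(1-Z_q)$, the function $\lambda X'$ has the same form as $X$, and $|\lambda R'|\le2R$. On an interval of length one in $\log\lambda$,

$$\sup X^2\le\int\big(2X^2+(\lambda X')^2\big)\,d\log\lambda .$$

So $E\sup X^2/R\le C$ on each such interval. The range $N^{-2\nu-1}\le\lambda\le N$ is covered by $O(\log N)$ of them.

Outside this range each $Z_q$ is within $C/N$ of its value at the nearer endpoint. Thus $X$ changes by $O_P(1)$ and $R$ by $O(1)$, while $R\ge1$. ∎

Put $\Omega=\sum(|\xi_q|^2-1)$ and $B(\lambda)=\sum(1-Z_q)^2(|Y_q|^2-1)$. The rule (1.1) accepts $\lambda$ when $B\le\tau$. Both $NS/\sigma^2-R$ and $B-b-\Omega$ have the form $X$. Since $R\ge cL_-$, we obtain

$$NS/\sigma^2=R\,(1+o_P(1)),\qquad B=b+\Omega+o_P(R),\tag{A12}$$

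uniformly in $\lambda$ and $g\in\mathcal B$. In particular, we may replace $S$ by $R$ in all inefficiencies.

**PROOF OF THEOREM 5.1.** Let $\lambda_H=H^{-2\nu}$ and $e_N=NH^{-2\nu}$. Direct calculation gives

$$H/L_-=(e_N/H)^{4\nu/(4\nu+1)}=N^\gamma,\qquad H\le e_N=N^{(6\nu+1)/(8\nu^2+8\nu+1)}=o(\sqrt N).$$

Form $g_1\in\mathcal B$ by adding to $g_0$ a harmonic of frequency $Q=\lceil H\rceil$ whose energy is a small fixed multiple of $e_N$. Define

$$B_0(\lambda)=\sum_{|q|\le q_0}(1-Z_q)^2(|Y_q|^2-1),\qquad\Omega'=\sum_{|q|>q_0}(|\xi_q|^2-1).$$

These are independent of each other, and are the same under $g_0$ and $g_1$. The harmonic changes $B$ by $O_P(e_N)$. Lemma A.1 with zero signal therefore shows that, under either function,

$$\sup_{\lambda>\lambda_H}|B-B_0-\Omega'|=O_P\big(e_N+\sqrt{H\log N}\big).$$

Choose $\delta_N=o(\sqrt N)$ which bounds this supremum with probability tending to one. Put $\Theta=\sup_{\lambda>\lambda_H}(\tau-B_0)$. Apart from an event of vanishing probability, under either function,

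$$\{\Omega'<\Theta-\delta_N\}\subset\{\hat\lambda>\lambda_H\}\subset\{\Omega'\le\Theta+\delta_N\}.$$

The centred chi-square variable $\Omega'$ is independent of $\Theta$ and has density $O(N^{-1/2})$. Hence the probabilities of $\{\hat\lambda>\lambda_H\}$ under $g_0$ and $g_1$ differ by $o(1)$. One of the following two events therefore has probability at least $\frac12-o(1)$.

* Under $g_0$, $\hat\lambda\le\lambda_H$. Then $R(\hat\lambda)\ge cH$, whereas $R_0\le CL_-$.
* Under $g_1$, $\hat\lambda>\lambda_H$. Then $1-Z_Q\ge\frac12$ and $R(\hat\lambda)\ge ce_N$. Since $b\le C\lambda^2e_NH^{4\nu}$, we have $R_0\le C(e_NH^{4\nu})^{1/(4\nu+1)}$.

In both cases the inefficiency is at least $cN^\gamma$.

For the converse, $v(\lambda_H)/R_0\le CH/L_-=CN^\gamma$. With $x=R_0/H$, Lemma 2.1 gives both $b(\lambda_H)\le(1+Cx^{4\nu})\,b(\tilde\lambda_0)$ and $b(\lambda_H)\le Ce_N$. Hence

$$\frac{b(\lambda_H)}{R_0}\le1+C\min\Big(x^{4\nu},\frac{e_N}{Hx}\Big)\le CN^\gamma.\qquad∎$$

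**PROOF OF THEOREM 5.2.** By (A12), with probability tending to one, $B<\tau$ at $L=N^{3/4}$ and $B>\tau$ for all $L\le1$. Then $\hat\lambda$ has bandwidth between these values, and $B(\hat\lambda)=\tau(\hat\lambda)$.

On this range $\tau=\kappa v+o(R)$. So at $\hat\lambda$ we have

$$\kappa v-b=\Omega+o_P(R).$$

For every $\lambda$, Lemma 2.1 gives $\min(b,v)\le CL_+=o(\sqrt N)$. It follows first that $R(\hat\lambda)=O_P(\sqrt N)$, and then that

$$R(\hat\lambda)=\max(-\Omega,\Omega/\kappa)+o_P(\sqrt N).$$

Finally, $\Omega/\sqrt{2N}$ converges in distribution to $G$. ∎

**PROOF OF THEOREM 5.3.** For the fixed order and $L=N$,

$$N\tilde D/\sigma^2=N+B-\sum Z_q(1-Z_q).$$

Here $B=o_P(N)$, and the sum is at least $2\delta N$ for some $\delta>0$. So $D(\hat\alpha)\le\tilde D(\hat\alpha)\le(1-\delta)\sigma^2$ with probability tending to one. By the triangle inequality,

$$\sqrt{S(\hat\alpha)}\ge\Big(N^{-1}\sum_j\varepsilon_j^2\Big)^{1/2}-\sqrt{D(\hat\alpha)}\ge\sigma\big(1-\sqrt{1-\delta}\big)-o_P(1).\qquad∎$$

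**PROOF OF THEOREM 6.1.** Put $s^2=\hat\sigma^2/\sigma^2$. The rule accepts $\lambda$ when $\hat B\le\tau$, where $\hat B=\sum(1-Z_q)^2(|Y_q|^2/s^2-1)$. We show that

$$\hat B=b_J+o_P(R_J)\qquad\text{uniformly in }\lambda\text{ and }g\in\mathcal B .\tag{A13}$$

Note that $R_J\ge cL_-$, so $\sqrt J=o(R_J)$ by (6.1).

Let $w_q=(1-Z_q)^2-\mathbf 1_{|q|>J}$. Since $\sum_{|q|>J}(|Y_q|^2-s^2)=0$,

$$s^2\hat B=\sum w_q(|Y_q|^2-1)+(1-s^2)\sum w_q .$$

By Lemma 2.1(ii), $s^2-1=O_P(N^{-1/2}+J^{-2\nu})$. Also $|\sum w_q|\le C(J+v)$. The last term is therefore $o_P(R_J)$. The first term equals

$$b_J+X+\sum_{|q|\le J}(|\xi_q|^2-1)-\sum_{|q|>J}(2Z_q-Z_q^2)\big(|\mu_q|^2+2\operatorname{Re}\mu_q\bar\xi_q\big),$$

where $X$ is as in Lemma A.1 for the signal truncated to $|q|\le J$. Thus $X=o_P(R_J)$, and the next sum is $O_P(\sqrt J)$. For the final sum, (6.1) gives

$$\sum_{|q|>J}Z_q|\mu_q|^2\le C\min(1,L/J)\,NJ^{-2\nu}=o(v).$$

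Lemma A.1 gives $\sum Z_q|\xi_q|^2=O_P(R_J)$. By the Cauchy–Schwarz inequality the final sum is $o_P(R_J)$. This proves (A13).

(i) By (A13), with probability tending to one, $\hat B>\tau$ for all $L\le cL_-$ and $\hat B<\tau$ at $L=CL_+$. Then $\hat\lambda$ satisfies (A2) and solves $\hat B=\tau$. So it satisfies (A3), and the upper bound in the proof of Theorem 3.1 applies.

(ii) By (A4), the ratio of $\hat\lambda$ to any solution of $b_J=\tau$ tends to 1 in probability. Since $|\lambda R'|\le2R$, the two inefficiencies differ by $o_P(1)$. The assertion follows from the last part of Theorem 3.1, which was proved for $b_J$.

(iii) Suppose the assertion fails along a subsequence. The remainders in (A12) and (A13) are uniformly small outside events of vanishing probability. So each $g\in\mathcal B$ has a realization of the errors with $\hat B=b_J+o(R_J)$ and $R(\hat\lambda)\le(I_*-\eta/2)R_0$.

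Repeat the proof of Theorem 3.3 with these realizations. Its test functions have $b_J=b$, and at $\lambda_1$ the additional error is $o(n)$. Thus (A5) remains valid. The steep test function is still accepted, since it has a margin $\delta n$. The same contradiction follows. ∎
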